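# HEARTH: Near-Optimal Edge Migration for Any Number of Users under Common Failures, with Metric Costs and Capacity Headroom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge users compete for server capacity, and one server failure displaces many of them at once. Failure-aware service migration is therefore a control problem whose state and action spaces are exponential in the number of users. We introduce HEARTH, a planner that runs on a digital twin. Suppose that migration costs form a metric, that failures and mobility do not depend on the operator's actions, and that the twin samples them exactly. Given a small multiplicative and a logarithmic additive increase in capacity, HEARTH comes within a factor $1+O(\eta)$ of the best online policy, plus an additive $O(\zeta)$ per user and slot. For fixed $\eta$, its number of twin calls per slot is quasi-polynomial in the network size, the spread of migration costs and $1/\zeta$. This number does not depend on the number of users, the horizon, the failure probabilities or the failure costs. We also show that the metric assumption cannot be dropped. With asymmetric migration costs, no quasi-polynomial algorithm achieves any polynomial approximation ratio, even with large capacities and 25% headroom, unless PSPACE has randomized quasi-polynomial algorithms.

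## 1 Introduction

An edge operator moves each user's service profile between servers as the user travels, and keeps backups in case a server fails. Siew et al. [1] proposed FIRE, which learns such decisions in a digital twin where failures are oversampled. They prove that its tabular version converges to an optimal policy. They leave scalability to many users as future work, since their algorithm must visit each joint state repeatedly.

### 1.1 Challenges: Many Users and Common Failures

If each of $K$ users has $n$ possible placements, there are $n^K$ joint placements. The usual remedy is to price capacity and solve one small problem per user. This works when the users' randomness is independent, because loads then concentrate and prices can be fixed in advance.

*Server failures do not average out over users.* The right prices depend on the whole failure history. Each user must anticipate these prices, and they depend in turn on what other users anticipate. When one migration costs as much as many slots of service, the look-ahead must be long, and a scenario tree is exponential in its length.

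### 1.2 HEARTH: Hindsight-guided Edge Allocation with Resource Tolls and Headroom

HEARTH separates anticipation from coordination. A planner proposes migrations without enforcing capacity or flow conservation. An online procedure repairs the proposal and sets tolls on capacity. We show that this repair costs little more than a repair made with hindsight, provided that hindsight pays a polylogarithmic premium on its corrections. Polylogarithmically many rounds of nested simulation then suffice to improve the plan.

Our **contributions** are as follows.

- We give an **approximation scheme for any number of users** (Theorem 1). It needs metric migration costs, an exact twin and capacity headroom. It allows arbitrarily correlated failures and mobility, M/M/1 delays and hard capacities. With migration costs in $[1,\Delta]$, it makes $\exp(O(\eta^{-4}\log^8(n\Delta/\zeta)))$ twin calls per slot.
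- We show that **one step of failure injection suffices** for the same guarantee when outage risks must be estimated and failure probabilities are known (Corollary 2).
- We prove a **hardness theorem** (Theorem 3). With asymmetric migration costs, shared capacity and common randomness rule out such a scheme, unless PSPACE has randomized quasi-polynomial algorithms. This holds even when each user's problem alone is easy.

The exponent in Theorem 1 is large. The result concerns what can be computed in principle, and we report no experiments.

Section 2 reviews related work. Sections 3 and 4 give the model and the objective. Section 5 presents HEARTH and its analysis. Section 6 treats rare failures, Section 7 proves hardness, and Section 8 concludes.

## 2 Background and Related Work

**Service migration** has been treated by dynamic programming [2] and by Lyapunov optimization [3]. FIRE [1] adds backups and the rare-event sampling of [4]. Coester and Tudose [5] learn near-optimal policies for metrical task systems with Markov requests. Their bounds are polynomial in the numbers of configurations and Markov states, both of which are exponential here. They ask whether structured problems admit better bounds.

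For **weakly coupled control with shared signals**, Brown and Zhang [6] obtain asymptotic optimality from a relaxation that grows with the number of signal histories. The hardness results for restless bandits [7] and online matching [8] concern unit capacities. Theorem 3 holds with large capacities and headroom.

In **simulation-based planning**, sparse sampling [9] is exponential in the look-ahead. Cetin, Chen and Goldberg [10] and Zhang and Jaillet [11] evaluate gradient iterates recursively along simulated futures, and we use their recursion. Their cost is exponential in a power of the inverse additive error, measured in normalized units. Here that quantity is at least $\Delta/\zeta$. Our exponent is polylogarithmic in it.

In **online algorithms**, separate guarantees for service and movement appear in [12], [13]. Following prescribed transfers resembles the $k$-taxi problem [14], and resource augmentation for chasing packing constraints appears in [15]. Our repair procedure adapts the functional Steiner point [16] and the perturbed leader [17], and its analysis uses Topkis's supermodularity argument [18]. The idea of boosting a crude solver into an accurate one comes from transshipment algorithms [19], [20]. Our update rule is Prod [21].

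## 3 Migration of Many Service Profiles

### 3.1 Service Placement Model

**Users and configurations.** In each slot $t=1,\dots,T$, user $k\in\{1,\dots,K\}$ occupies a configuration $x_t^k$ in a set $X$ of size $n\ge2$. The initial configurations $x_0^k$ are given. Migration costs form a metric $d$ with $1\le d(x,y)\le\Delta$ for $x\ne y$, where $\Delta\ge2$.

For the individual profiles of [1], a configuration is a primary server together with an optional backup server. Unlike [1], we charge for creating and removing a backup, so that $d$ is a metric.

**Failure and mobility model.** A finite-valued process $\xi=(\xi_1,\dots,\xi_T)$ records user locations, server states and all other observations. Its joint law is arbitrary but does not depend on the operator's actions. The operator sees $\xi_{\le t}$ before choosing the $x_t^k$.

**Digital twin.** Given any history $\xi_{\le t}$, one *twin call* samples $\xi_{t+1}$ from its true conditional law. It also returns the cost data of slot $t+1$.

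### 3.2 Cost Function

The history $\xi_{\le t}$ determines the following data.

- A finite **individual cost** $c_t^k(x)\ge0$. This is the expected communication, storage and outage cost of the coming slot. It may be arbitrarily large.
- A **load** $a_{t,j}^k(x)\in[0,1]$ on each resource $j=1,\dots,J$.
- A nondecreasing **delay** $D_{t,j}:[0,\infty)\to[0,\infty]$ that is finite at some positive load. We require $\psi_{t,j}(z)=zD_{t,j}(z)$ to be convex and lower semicontinuous, and we set $\psi_{t,j}(z)=0$ for $z<0$.

The total cost is

$$
\sum_t\Big[\sum_k\big(d(x_{t-1}^k,x_t^k)+c_t^k(x_t^k)\big)+\sum_j z_{t,j}D_{t,j}(z_{t,j})\Big],
\qquad z_{t,j}=\sum_k a_{t,j}^k(x_t^k). \tag{1}
$$

We assume that every slot admits an assignment of finite cost.

An M/M/1 server of capacity $C$ has $D(z)=1/(C-z)$ for $z<C$ and $D(z)=\infty$ otherwise. For equal task sizes, this gives the computing delay of [1]. A hard capacity has $D=0$ up to $C$ and $D=\infty$ above it. A resource can also represent the load that one server would carry if another failed.

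## 4 Cost Minimization with Capacity Headroom

Let $\mathrm{OPT}$ be the least expected value of (1) over all online policies that know the law of $\xi$. A deterministic policy attains it.

Fix $\eta\in(0,1/4]$ and $\zeta\in(0,1]$. Our policy is charged the delays

$$
D^+_{t,j}(z)=D_{t,j}\!\left(\frac{(z-B)_+}{(1+\eta)^2}\right),
\qquad B=\frac2\eta\ln\frac{2J\Delta}{\eta\zeta}. \tag{2}
$$

We write $\mathrm{cost}^+$ for (1) with $D^+$ in place of $D$. The benchmark $\mathrm{OPT}$ keeps the original delays.

For M/M/1 servers and hard capacities, $\mathrm{cost}^+$ bounds the true cost on servers of capacity $(1+\eta)^2C+B$. Some delays need no extra capacity. If $D(z)=(1+z/C)^p$ with $p\ge0$ and $C\ge B/\eta$, then $D\le(1+\eta)^{2p}D^+$.

## 5 Planning in the Presence of Common Failures

HEARTH restarts from its current configurations every $\lceil\Delta/\zeta\rceil$ slots. Except in Theorem 1 and its proof, this section concerns one such window, so $T\le\lceil\Delta/\zeta\rceil$.

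### 5.1 Plans and the Hindsight Cost

Let $\mathcal S$ be the probability simplex on $X$, with vertices $e_x$. For a vector $v$ whose entries sum to zero, let $\|v\|$ be its optimal transport cost under $d$. By duality, $\|v\|$ is the maximum of $\langle\theta,v\rangle$ over 1-Lipschitz functions $\theta$.

We use the tree embedding theorem [22] in the following form. Let $h=\lfloor\log_2\Delta\rfloor+1$. One can efficiently sample partitions $\mathcal P_0,\dots,\mathcal P_{h-1}$ of $X$, with $\mathcal P_0$ consisting of singletons, such that

$$
d'(x,y)=2\sum_i 2^i\,\mathbf 1\{\mathcal P_i(x)\ne\mathcal P_i(y)\}
$$

satisfies $d\le d'$ and $\mathbb E d'\le\rho d$, where $\rho=O(\log n)$. Let $\|\cdot\|'$ be the transport norm of $d'$, and set

$$
m=\lceil\ln(nh)\rceil,\qquad b=24hm/\eta,\qquad \alpha=\rho b.
$$

A *plan* is an array of numbers $f_t^k(x,y)\ge0$, for $x\ne y$, representing prepaid migrations. Its net transfers are $g_t^k=\sum_{x\ne y}f_t^k(x,y)(e_y-e_x)$.

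For $\mu_t=(\mu_t^k)_k\in\mathcal S^K$, put $z_{t,j}(\mu_t)=\sum_k\langle a_{t,j}^k,\mu_t^k\rangle$. All fractional trajectories start at $e_{x_0^k}$. The *hindsight cost* of a plan is

$$
\begin{aligned}
G(f;\xi)={}&\sum_{t,k,x\ne y}d(x,y)f_t^k(x,y)\\
&+\min_\mu\sum_t\Big[\sum_k\big(\langle c_t^k,\mu_t^k\rangle+\alpha\|\mu_t^k-\mu_{t-1}^k-g_t^k\|\big)+\sum_j\psi_{t,j}(z_{t,j}(\mu_t))\Big].
\end{aligned}\tag{3}
$$

This function is finite and convex in $f$ on the whole space. In coordinate $(t,k,x,y)$, every subgradient has absolute value at most

$$
w(x,y)=(1+\alpha)d(x,y).
$$

This bound involves neither the failure costs nor the capacities.

### 5.2 HEARTH: Planning, Pricing and Rounding

**Idea behind the algorithm.** The migrations of an optimal policy form a plan with expected hindsight cost at most $\mathrm{OPT}$. Conversely, we will execute any plan online at nearly its hindsight cost. It is therefore enough to minimize $\mathbb EG$ over plans that do not look ahead.

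**Planning.** Set

$$
\gamma=\frac{\eta}{1+\alpha},\qquad
\delta=\frac{\zeta}{n^2\Delta},\qquad
R=\lceil\gamma^{-2}\ln(1/\delta)\rceil.
$$

A *level-$r$ history* lists $(\xi_t,f_t^{(1)},\dots,f_t^{(r)})$ for the slots so far. A level-1 history is extended by one twin call, and every entry of $f^{(1)}$ equals $\delta$. A level-$(r+1)$ history is extended to slot $t$ as follows.

1. Extend its level-$r$ part to slot $t$.
2. Extend a separate copy of that part to slot $T$, using fresh randomness.
3. On the copy, compute a subgradient of $G$ at $f^{(r)}$ by a fixed rule. Let $\hat s_t^{(r)}$ be its slot-$t$ coordinates.
4. Set $f_t^{(r+1)}=f_t^{(r)}(1-\gamma\hat s_t^{(r)}/w)$ coordinatewise, and discard the copy.

On the real history, the observed $\xi_t$ replaces the corresponding twin call.

**Pricing.** For each level $i$ and cluster $U\in\mathcal P_i$, let $Z_{i,U}$ be an independent random variable with density $\frac{m+1}{2}(1-|z|)^m$ on $(-1,1)$. Define the perturbation

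$$
\theta(x)=b\sum_i2^iZ_{i,\mathcal P_i(x)}.
$$

It has mean zero, and it has a density because $\mathcal P_0$ consists of singletons. It lies in the interior of

$$
\mathcal L=\{\theta:|\theta(x)-\theta(y)|\le b\,d'(x,y)\text{ for all }x,y\}.
$$

Each user keeps a work function on the hyperplane $\sum_x\mu(x)=1$. Initially $W_0^k$ is zero at $e_{x_0^k}$ and infinite elsewhere. In slot $t$, form

$$
V_t^k(\mu)=\min_{\mu'}\big[W_{t-1}^k(\mu')+b\|\mu-\mu'-g_t^k\|'\big].
$$

Put $\tilde\psi_{t,j}(z)=(1+\eta)\psi_{t,j}(z/(1+\eta))$. Draw fresh perturbations $\theta_1,\dots,\theta_M$, with $M$ chosen in Lemma 3, and solve

$$
\min_{\mu_l^k\in\mathcal S}\ \frac1M\sum_{k,l}\big[V_t^k(\mu_l^k)+\langle c_t^k+\theta_l,\mu_l^k\rangle\big]
+\sum_j\tilde\psi_{t,j}(z_{t,j}(\hat\nu_t)),
\quad \hat\nu_t^k=\frac1M\sum_l\mu_l^k. \tag{4}
$$

An assignment of finite cost puts every load in the interior of the domain of $\tilde\psi_{t,j}$, so Lagrange multipliers exist. They are tolls $p_{t,j}\in\partial\tilde\psi_{t,j}(z_{t,j}(\hat\nu_t))$, and they are nonnegative. With

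$$
q_t^k=c_t^k+\sum_jp_{t,j}a_{t,j}^k,
$$

each $\mu_l^k$ minimizes $V_t^k(\mu)+\langle q_t^k+\theta_l,\mu\rangle$ over $\mathcal S$. Set $W_t^k=V_t^k+\langle q_t^k,\cdot\rangle$ on $\mathcal S$, and $W_t^k=\infty$ elsewhere.

**Rounding.** Each user has a *shadow* configuration. It moves by an optimal transport coupling from $\hat\nu_{t-1}^k$ to $\hat\nu_t^k$, independently of the other users.

Call an assignment *safe* if its load on every resource $j$ is at most $(1+\eta)z_{t,j}(\hat\nu_t)+B$. If the shadow assignment is safe, use it. Otherwise, draw from $\bigotimes_k\hat\nu_t^k$ until a safe assignment appears, and use that one. The shadows are not altered.

> **Algorithm 1: HEARTH (one window)**
> 1. Draw the partitions, and draw $r$ uniformly from $\{1,\dots,R\}$.
> 2. In each slot $t$:
>    - Observe $\xi_t$ and extend the real level-$r$ history.
>    - Solve (4) with the net transfers of $f_t^{(r)}$, and update the work functions.
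>    - Round $\hat\nu_t$ and migrate.

### 5.3 Near-Optimality and Complexity

We count operations over the reals and treat convex programs as solved exactly. They are linear programs when the $\psi_{t,j}$ are piecewise linear.

**Theorem 1.** *In the model of Section 3, for every horizon $T$, HEARTH satisfies*

$$
\mathbb E[\mathrm{cost}^+]\le(1+6\eta)\,\mathrm{OPT}+7\zeta KT.
$$

*Let $L=\ln(n\Delta/\zeta)$. In each slot, HEARTH makes at most $\exp(O(\eta^{-4}L^8))$ twin calls and solves at most that many convex programs. Each program has size polynomial in $K,J,n,\Delta,1/\eta$ and $1/\zeta$.*

If every user pays at least $c_{\min}\in(0,1]$ per slot, then $\zeta=\eta c_{\min}$ gives the purely multiplicative bound $(1+13\eta)\,\mathrm{OPT}$.

The proof uses four lemmas. Lemma 1 shows that the plan is good. Lemmas 2 and 3 show that pricing executes it fractionally, and Lemma 4 handles rounding.

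**Lemma 1 (Planning).** *For the uniformly drawn level $r$,*

$$
\mathbb E\,G(f^{(r)};\xi)\le(1+2\eta)\,\mathrm{OPT}+\zeta KT.
$$

*Proof.* Let $f^*$ be the 0/1 plan that records the migrations of an optimal deterministic policy. Using that policy's trajectory in (3) gives $\mathbb EG(f^*;\xi)\le\mathrm{OPT}$.

Consider the real history at all $R$ levels. For a fixed $r$, let $s^{(r)}$ be the subgradient that the fixed rule selects on the complete real level-$r$ history.

Condition on the level-$r$ history through slot $t$. The real continuation and the discarded copy then have the same law, since level $r$ never reads higher levels. Both $f_t^{(r)}$ and $f_t^*$ are determined by the conditioning. Hence

$$
\mathbb E\langle s_t^{(r)},f_t^{(r)}-f_t^*\rangle=\mathbb E\langle\hat s_t^{(r)},f_t^{(r)}-f_t^*\rangle.
$$

Summing over $t$ and using convexity gives

$$
\mathbb E\big[G(f^{(r)};\xi)-G(f^*;\xi)\big]\le\mathbb E\langle\hat s^{(r)},f^{(r)}-f^*\rangle. \tag{5}
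$$

Now fix one coordinate, and let $u\in\{0,1\}$ be its value in $f^*$. The potential $\Pi(f)=f-u\ln f$ is nonnegative for $f>0$. Put $a=\gamma\hat s^{(r)}/w$, so that $|a|\le\gamma\le1/2$. Since $-\ln(1-a)\le a+a^2$,

$$
\Pi(f^{(r+1)})-\Pi(f^{(r)})\le-a(f^{(r)}-u)+u\gamma^2.
$$

Telescoping gives

$$
\frac1R\sum_{r=1}^R\hat s^{(r)}(f^{(r)}-u)
\le\frac{w(\delta+u\ln(1/\delta))}{\gamma R}+\gamma wu
\le\eta\,d(x,y)(\delta+2u).
$$

Summed over all coordinates, the right side has expectation at most $\zeta KT+2\eta\,\mathrm{OPT}$. Combining this with (5) proves the lemma. ∎

The next lemma concerns one user, whose index we drop. For fixed partitions, define

$$
\phi_t(q)=\min_{\mu\in\mathcal S}[V_t(\mu)+\langle q,\mu\rangle],\qquad
\bar\phi_t(q)=\mathbb E_\theta\phi_t(q+\theta),\qquad
\nu_t=\nabla\bar\phi_t(q_t),
$$

with $\nu_0=e_{x_0}$. The concave function $\bar\phi_t$ is differentiable because $\theta$ has a density.

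**Lemma 2 (One user).** *Take any transfers $g_t$, any costs $q_t\ge0$ and any trajectory $\mu_t\in\mathcal S$. Put*

$$
A=\sum_t\big[\langle q_t,\mu_t\rangle+b\|\mu_t-\mu_{t-1}-g_t\|'\big].
$$

*Then*

$$
\sum_t[\bar\phi_t(q_t)-\bar\phi_t(0)]\le A
\qquad\text{and}\qquad
\sum_t\|\nu_t-\nu_{t-1}-g_t\|\le\eta A.
$$

*Proof.* For a function $W$ on the hyperplane, write $W^\circ(\theta)=\inf_\mu[W(\mu)+\langle\theta,\mu\rangle]$. Then $W_t^\circ(\theta)=\phi_t(q_t+\theta)$, so $\nu_t=\mathbb E\nabla W_t^\circ(\theta)$. Transport duality gives

$$
V_t^\circ(\theta)=
\begin{cases}
W_{t-1}^\circ(\theta)+\langle\theta,g_t\rangle,&\theta\in\mathcal L,\\
-\infty,&\text{otherwise.}
\end{cases}\tag{6}
$$

*Elementary steps.* Pass from $V_t$ to $W_t$ in $2n$ steps. First impose the constraints $\mu(x)\ge0$, one at a time. Then add the terms $q_t(x)\mu(x)$, one at a time. A step at $x$ replaces the current transform $\Phi$ by

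$$
\Phi'(\theta)=\sup_{s\in E}\Phi(\theta+se_x). \tag{7}
$$

For a constraint, $E=(-\infty,0]$, by linear programming duality. For a cost, $E=\{q_t(x)\}$.

On $\mathcal L$, the increment $I=\Phi'-\Phi$ is finite, continuous, piecewise linear and nonnegative. It does not change when a constant is added to $\theta$.

*Total increment.* By (6) and $W_T(\mu_T)\le A$, the sum of all increments in the window is

$$
\Sigma(\theta)=W_T^\circ(\theta)-\theta(x_0)-\sum_t\langle\theta,g_t\rangle
\le A+\Big\langle\theta,\sum_t(\mu_t-\mu_{t-1}-g_t)\Big\rangle.
$$

Thus $\mathbb E\Sigma\le A$, and $\Sigma\le2A$ throughout $\mathcal L$. The last $n$ increments of slot $t$ sum to $\phi_t(q_t+\theta)-\phi_t(\theta)$. This proves the first claim.

*Supermodularity.* Every transform above satisfies

$$
\Phi(\theta\vee\theta')+\Phi(\theta\wedge\theta')\ge\Phi(\theta)+\Phi(\theta'),
$$

where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Indeed, $W_0^\circ$ is linear. Operation (6) preserves the property because $\mathcal L$ is closed under $\vee$ and $\wedge$. Operation (7) preserves it because

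$$
(\theta+se_x)\vee(\theta'+s'e_x)=(\theta\vee\theta')+s''e_x
$$

for some $s''$ between $s$ and $s'$, and likewise for $\wedge$.

For a step at $x$ we have $I(\theta)=\sup_{s\in E}[\Phi(\theta+se_x)-\Phi(\theta)]$. By supermodularity, a cost increment is nondecreasing in every $\theta(y)$ with $y\ne x$. A constraint increment is nonincreasing in all of them. So the entries of $v=\mathbb E\nabla I$ sum to zero, and those other than $v(x)$ have a common sign. Transporting all mass to or from $x$ gives

$$
\|v\|\le\Big|\sum_yv(y)d'(x,y)\Big|
=2\Big|\sum_i2^i\sum_{y\in\mathcal P_i(x)}v(y)\Big|
=\frac2b\Big|\sum_i\mathbb E\frac{\partial I}{\partial Z_{i,\mathcal P_i(x)}}\Big|.
$$

*Movement.* Let $\Lambda=\max_{i,U}m/(1-|Z_{i,U}|)$. The density of each $Z_{i,U}$ vanishes at $\pm1$, and $I\ge0$. Integration by parts therefore bounds each expectation above in absolute value by $\mathbb E[I\Lambda]$. Hence $\|v\|\le(2h/b)\,\mathbb E[I\Lambda]$.

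There are at most $nh$ variables, and $\mathbb E(1-|Z_{i,U}|)^{-m}=m+1$. It follows that

$$
\mathbb E\Lambda\le m\big(nh(m+1)\big)^{1/m}\le6m.
$$

By (6), the vectors $v$ of slot $t$ sum to $\nu_t-\nu_{t-1}-g_t$. Therefore

$$
\sum_t\|\nu_t-\nu_{t-1}-g_t\|\le\frac{2h}{b}\,\mathbb E[\Sigma\Lambda]\le\frac{24hm}{b}A=\eta A.\qquad∎
$$

Lemma 2 holds for every cost sequence. In particular, it holds for tolls that depend on the partitions, the samples and the other users.

**Lemma 3 (Pricing).** *For a suitable $M=\mathrm{poly}(n,\Delta,1/\eta,1/\zeta)$ and every fixed $\xi$ and plan $f$, the fractional cost*

$$
\Gamma=\sum_t\Big[\sum_k\big(\|\hat\nu_t^k-\hat\nu_{t-1}^k\|+\langle c_t^k,\hat\nu_t^k\rangle\big)+\sum_j\tilde\psi_{t,j}(z_{t,j}(\hat\nu_t))\Big]
$$

*satisfies $\mathbb E\Gamma\le(1+\eta)G(f;\xi)+\zeta KT$.*

*Proof.* *Sampling error.* Fix a user and a slot, and condition on the partitions and all earlier samples. Define

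$$
\hat\phi_t(q)=\frac1M\sum_l\phi_t(q+\theta_l),\qquad
\sigma_t=\sup_q|\hat\phi_t(q)-\bar\phi_t(q)|.
$$

Put $\beta=2b\Delta$, so that $|\theta(x)|\le\beta$ and $b\,d'\le2\beta$. Moving unit mass changes $V_t$ by at most $2\beta$. So no minimizer defining $\phi_t(q+\theta)$ uses a point $x$ with $q(x)>\min q+4\beta$. After shifting and truncating $q$, we may restrict the supremum to $[0,5\beta]^n$.

Both $\hat\phi_t$ and $\bar\phi_t$ are 1-Lipschitz in the maximum norm, and $|\phi_t(q+\theta)-\phi_t(q)|\le\beta$. Hoeffding's inequality on a grid of spacing $\beta/\sqrt M$ gives $\mathbb E\sigma_t=O(\beta\sqrt{n\log M/M})$. Choose $M$ so that $\mathbb E\sigma_t\le(\zeta/(4n\Delta))^2$.

By the optimality conditions of (4), $\hat\nu_t$ is a supergradient of $\hat\phi_t$ at $q_t$. Hence

$$
\langle q_t,\hat\nu_t\rangle\le\hat\phi_t(q_t)-\hat\phi_t(0)\le\bar\phi_t(q_t)-\bar\phi_t(0)+2\sigma_t.
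$$

Changing $q(x)$ by $s$ has the same effect as shifting $Z_{0,\{x\}}$ by $s/b$. This shift changes its density by at most $(m+1)|s|/b\le|s|$ in $L^1$. Supergradients of $\phi_t$ lie in $\mathcal S$, so $\partial_x\bar\phi_t$ is 1-Lipschitz along $e_x$. For every real $s$ we obtain

$$
s\,\hat\nu_t(x)\ge\hat\phi_t(q_t+se_x)-\hat\phi_t(q_t)\ge s\,\nu_t(x)-s^2/2-2\sigma_t.
$$

Thus $|\hat\nu_t(x)-\nu_t(x)|\le2\sqrt{\sigma_t}$, and $\|\hat\nu_t-\nu_t\|\le n\Delta\sqrt{\sigma_t}$.

*Cancellation of tolls.* Let $\mu$ attain the minimum in (3). Apply Lemma 2 to each user with the trajectory $\mu^k$, and sum:

$$
\begin{aligned}
&\sum_{t,k}\big[\langle q_t^k,\hat\nu_t^k\rangle+\|\hat\nu_t^k-\hat\nu_{t-1}^k-g_t^k\|\big]\\
&\qquad\le(1+\eta)\sum_{t,k}\big[\langle q_t^k,\mu_t^k\rangle+b\|\mu_t^k-\mu_{t-1}^k-g_t^k\|'\big]+\mathrm{err}.
\end{aligned}\tag{8}
$$

Here $\mathrm{err}=\sum_{t,k}\big(2\sigma_t^k+2n\Delta\sqrt{\sigma_t^k}\big)$, whose expectation is at most $\zeta KT$.

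For a resource and a slot, write $\hat z=z_{t,j}(\hat\nu_t)$ and $z=z_{t,j}(\mu_t)$. The subgradient inequality for $\tilde\psi_{t,j}$, evaluated at $(1+\eta)z$, reads

$$
\tilde\psi_{t,j}(\hat z)-p_{t,j}\hat z\le(1+\eta)\big[\psi_{t,j}(z)-p_{t,j}z\big].
$$

Add these inequalities to (8). On each side, the terms in $p_{t,j}$ cancel the tolls contained in $q_t^k$.

The trajectory $\mu$ does not depend on the partitions, so we may use $b\,\mathbb E\|v\|'\le\alpha\|v\|$ for its corrections. Finally, $\|g_t^k\|\le\sum_{x\ne y}d(x,y)f_t^k(x,y)$. The triangle inequality now gives the claim. ∎

**Lemma 4 (Rounding).** *Conditionally on $\xi$ and $\hat\nu$, we have $\mathbb E[\mathrm{cost}^+]\le(1+\eta)\Gamma+\zeta KT$.*

*Proof.* In each slot the shadows have law $\bigotimes_k\hat\nu_t^k$. A shadow load $z$ is a sum of independent $[0,1]$ variables with mean $\hat z$, so

$$
\mathbb E(1+\eta)^z\le e^{\eta\hat z}\le(1+\eta)^{(1+\eta)\hat z}.
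$$

By Markov's inequality, the shadows are unsafe with probability at most $J(1+\eta)^{-B}\le\delta'$, where $\delta'=\eta\zeta/(2\Delta)$.

The shadows' expected migration cost equals the migration term of $\Gamma$. Departures from the shadows add at most $2\Delta\delta'\le\zeta$ per user and slot.

The assignment actually used has the product law conditioned on safety. This conditioning raises the mean of any nonnegative quantity by a factor of at most $1/(1-\delta')\le1+\eta$. On a safe assignment, (2) gives $D^+(z)\le D(\hat z/(1+\eta))$. Each resource therefore has expected cost at most

$$
(1+\eta)\,\hat z\,D(\hat z/(1+\eta))=(1+\eta)\tilde\psi(\hat z).
$$

The individual costs rise by at most the same factor. ∎

*Proof of Theorem 1.* Condition on the past at the start of a window of length $T'$. Let $\mathrm{OPT}'$ be the optimum for that window from HEARTH's current configurations. The plan does not depend on the window's pricing or rounding randomness. Lemmas 1, 3 and 4 therefore bound the window's expected cost by

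$$
(1+\eta)^2(1+2\eta)\,\mathrm{OPT}'+\big[(1+\eta)^2+(1+\eta)+1\big]\zeta KT'.
$$

In any window after the first, one can rejoin the globally optimal policy at an extra cost of at most $K\Delta$. There are at most $\zeta T/\Delta$ such windows. So the expectations of $\mathrm{OPT}'$ sum to at most $\mathrm{OPT}+\zeta KT$. The cost bound follows from $\eta\le1/4$.

One level-$(r+1)$ extension uses at most $\lceil\Delta/\zeta\rceil$ level-$r$ extensions and one subgradient. That subgradient is read from the multipliers of the convex program (3). A slot thus needs at most $\lceil\Delta/\zeta\rceil^R$ twin calls and programs. Since $\alpha=O(L^3/\eta)$, we have $R=O(L^7/\eta^4)$. ∎

## 6 Rare Failures and Heterogeneous Risk Tolerances

Each user may have its own outage penalty, since $c_t^k$ is arbitrary. In [1], this expected cost can be computed directly from the model. When it must be estimated, failure injection in the style of FIRE is needed for one step only.

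**Corollary 2.** *Suppose that $c_t^k$ is not supplied, but that the following conditions hold.*

1. *Each configuration uses at most two servers, and the conditional probabilities of their failure patterns in the coming slot are known.*
2. *The twin can simulate that slot conditioned on any such pattern of positive probability.*
3. *Given the pattern, a user's realized cost is a known nonnegative penalty plus a term in $[0,\Delta]$.*

*Then Theorem 1 holds with $11\zeta KT$ in place of $7\zeta KT$.*

*Proof.* Simulate each configuration and pattern $O(\Delta^2\zeta^{-2}\log n)$ times, sharing the runs among users. Weight the sample means by the true pattern probabilities. Hoeffding's inequality gives nonnegative estimates with $\mathbb E\max_x|\hat c_t^k(x)-c_t^k(x)|\le\zeta$.

Append these estimates to $\xi_t$ and run HEARTH with costs $\hat c$. Replacing $c$ by $\hat c$ changes the expected cost of any policy by at most $\zeta KT$. Apply this once to the optimal policy and once to HEARTH. The extra simulations are absorbed in the bound on twin calls. ∎

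Later failures need no oversampling, because their effect on any coordinate of the subgradient is bounded by $w$.

## 7 Hardness with Asymmetric Migration Costs

Call an instance *explicit* if the $\xi_t$ are independent and uniform on a listed set, and the data of slot $t$ are tables indexed by $(t,\xi_t)$. Without capacities, dynamic programming solves such an instance user by user. Without randomness, its fractional version with hard capacities is a linear program. We show that the combination is hard.

**Theorem 3.** *Fix constants $C\ge1$ and $C'\ge1$, with $C'$ an integer. Consider explicit instances in which every resource has hard capacity $\kappa=(nT)^{C'}$. Unless $\mathrm{PSPACE}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$, no randomized quasi-polynomial-time algorithm achieves either of the following, even if it may exceed every capacity by 25%:*

*(a) expected cost at most $(nKT)^C\,\mathrm{OPT}$, when $d$ is polynomially bounded and obeys the triangle inequality but need not be symmetric;*

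*(b) expected cost at most $\big(1+\frac1{100nT}\big)\mathrm{OPT}$, when $d$ is a metric whose nonzero values lie in $\{1,2\}$.*

Part (a) shows that Theorem 1 needs symmetry. Part (b) shows that its running time cannot also be quasi-polynomial in $1/\eta$.

The main idea is to let some users execute an interactive proof, with $\xi$ as its coins. Other users store an encoding of those coins, and a capacity constraint compares the two.

*Proof.* We reduce from true quantified 3-CNF formulas in which each variable occurs a bounded number of times. This problem is PSPACE-complete, since occurrences can be replaced by innermost existential copies linked in a chain of equivalences. Let $N$ be the length of the formula.

*Step 1: the protocol.* We use Shen's version [23] of Shamir's protocol [24], over a field $\mathbb F$ of characteristic two and sufficiently large size $\mathrm{poly}(N)$. For these formulas it has the following properties.

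- In each of $O(N^2)$ rounds, the prover sends a univariate polynomial of constant degree, and the verifier then draws a public coin from $\mathbb F$.
- Apart from counters, the verifier stores $O(1)$ field elements. It rereads earlier coins $\mathrm{poly}(N)$ times, at positions fixed by the formula.
- A true formula has a prover that is always accepted. A false formula is accepted with probability $O(N^2/|\mathbb F|)$.

*Step 2: removing the rereads.* We use the line reduction of [25] and the incremental encoding of [26]. Index the coins by $\{0,1\}^\ell$, where $\ell=O(\log N)$. Let $P$ be the multilinear polynomial that equals each coin already drawn at its index and is zero at the other Boolean points.

The new verifier also stores a pair $(u,v)\in\mathbb F^\ell\times\mathbb F$, which represents the claim $P(u)=v$. It starts from $(0,0)$.

- When coin $i$ is drawn with value $\omega$, the verifier adds $\omega\chi_i(u)$ to $v$, where $\chi_i$ is the multilinear indicator of $i$. This preserves the truth or falsity of the claim.
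- When coin $i$ is to be reread, the prover sends a polynomial $\lambda$ of degree at most $\ell$. It is supposed to equal $\tau\mapsto P(u+\tau(i-u))$. The verifier checks that $\lambda(0)=v$ and uses $\lambda(1)$ as the coin. It then draws an auxiliary coin $\tau$, not recorded in $P$, and replaces $(u,v)$ by $(u+\tau(i-u),\lambda(\tau))$.

If the old claim or the reported coin is false, then $\lambda$ differs from the true restriction. The new claim is then false except with probability $\ell/|\mathbb F|$. For a false formula, the probability that all checks pass and the final claim is true is therefore at most $1/4$. The point $u$ depends only on the coins.

After one last coin $a$, the verifier selects the resource $(u,\mathrm{Tr}(av))$, where $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ is the trace.

For every $u'\in\mathbb F^\ell$, a second automaton, called an *auditor*, maintains the single field element $P(u')$. It selects the resource $(u',1+\mathrm{Tr}(aP(u')))$. If the final claim is true, the verifier meets no auditor. If it is false, the verifier meets auditor $u$ with probability $1/2$.

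*Step 3: the instance.* Give each message and each coin its own slot. Let $\xi_t$ be uniform on $\mathbb F$, and use it as the coin in coin slots.

A configuration records a time stamp, the identity of an automaton, its memory, and the latest value of $\xi$. There are $n=N^{O(\log N)}$ configurations. A move is *legal* if it advances the automaton by one step, consistently with the newly recorded value, without failing a check. In a message slot, the choice of move is the choice of message.

Set $c_t^k(x)=0$ if $x$ has time stamp $t$ and records $\xi_t$, and set $c_t^k(x)=F$ otherwise. Start $\kappa$ users in the initial configuration of each automaton, so $K\le\kappa n$. In the last slot, a final configuration puts unit load on its selected resource. All other loads are zero.

- For (a), take $F=100KT(nKT)^C$. Let $d(x,y)$ be the smaller of $F$ and the length of a shortest directed path of legal moves.
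- For (b), take $F=3$. Let $d(x,y)=1$ if a legal move joins $x$ and $y$ in either direction. Let $d(x,y)=2$ for all other distinct pairs.

A user *deviates* if it ever makes an illegal move or occupies a configuration of individual cost $F$. A user that does not deviate pays exactly $T$. In (a), a deviating user pays at least $F$. In (b), it pays at least $T+1$, because every slot of zero cost follows a slot of cost at least 3.

*Step 4: the gap.* Run the supposed algorithm. Let $Q=1$ if some load exceeds $5\kappa/4$. Otherwise, let $Q$ be the smaller of 1 and the number of deviating users divided by $\kappa$.

If the formula is true, the honest prover gives $\mathrm{OPT}=KT$. Either guarantee then implies $\mathbb EQ\le1/100$.

If the formula is false, let $Y$ count the verifier users that deviate or end at the resource of auditor $u$. Each verifier user's moves define a prover, so Step 2 gives $\mathbb EY\ge3\kappa/8$. All non-deviating users of auditor $u$ end at that same resource. Unless it is overloaded, at least $Y+\kappa-5\kappa/4$ users must deviate. Hence $Q\ge Y/\kappa-1/4$, and $\mathbb EQ\ge1/8$.

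A constant number of runs distinguishes the two cases. The instance has size quasi-polynomial in $N$, so the formula is decided in randomized quasi-polynomial time. ∎

## 8 Conclusion

Common failures prevent a multi-user migration problem from decomposing under fixed prices. With metric migration costs, an exact twin and capacity headroom, HEARTH still approaches the optimal online cost, and its number of twin calls is independent of the number of users and the rarity of failures. With asymmetric costs, no comparable algorithm exists unless PSPACE has randomized quasi-polynomial algorithms.

We do not know whether the dependence on the network size can be made polynomial for fixed accuracy. Our analysis also does not cover the shared service profiles of [1], or failures caused by the operator's own placements.
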